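# The cost of missing labels in conditional independence testing

Claude

*Autonomous unpublished manuscript*

**Abstract** If only a small fraction of the examples carry a label, how much more data does a conditional independence test need? We answer this for a binary target whose labels are missing completely at random or in a class-dependent way. We determine the optimal sample size up to a constant factor, jointly in the effect size, the number of values of the conditioning set, and the labelling rates of the two classes. With large conditioning sets, labelling a fraction $a$ of the examples multiplies the sample size by only $a^{-2/7}$ or $a^{-1/4}$, whereas ignoring the unlabelled examples multiplies it by $a^{-1}$. The optimum is attained by a simple strategy: test once with all missing labels set to negative, and once with all set to positive. This needs no prior knowledge, and it can beat the choice of a single surrogate by an unbounded factor.

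**Keywords** Semi-supervised · Positive unlabelled · Conditional independence · Sample size determination

## 1 Introduction

Markov blanket algorithms select features by repeatedly testing whether a candidate $X$ is informative about the target $Y$, given the features $\mathbf Z$ already selected. Sechidis and Brown (2018) studied three ways to run these tests when labels are missing. One can ignore the unlabelled examples, treat them as negative (the surrogate $\tilde Y_0$), or treat them as positive (the surrogate $\tilde Y_1$). They measure the loss of power by a *correction factor* $\kappa$, meaning that $N/\kappa$ partially labelled examples do the work of $N$ labelled ones. When labels are scarce, their factors are all of the order of the labelling rate.

These factors describe the $G$-test on a fixed table with weak dependencies. In Markov blanket discovery, however, the table grows exponentially as features are added, and the features in $\mathbf Z$ are chosen because they depend strongly on $Y$. This leads us to two questions.

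Q1. Cost: "*What is the correction factor of the best possible conditional test?*"

Q2. Strategy: "*Can the surrogates attain it, or is a more careful treatment of the missing labels needed?*"

### 1.1 Summary of results

Let $\mathbf Z$ take $k$ values, and suppose we wish to detect $I(X;Y|\mathbf Z)\ge\varepsilon$. Positives are labelled with probability $a$ and negatives with probability $b$, where $b\le a\le 1/2$.

**Results on the cost of missing labels**

In Sect. 3 we prove that the necessary and sufficient number of examples is, up to a constant factor,

$$
R=\underbrace{\min\Big\{\frac{k^{7/8}}{a^{1/4}\varepsilon},\frac{k^{6/7}}{a^{2/7}\varepsilon^{8/7}}\Big\}}_{R_1}
+\underbrace{\min\Big\{\frac{k^{1/2}}{a\varepsilon^{2}},\frac{k^{3/4}}{b\varepsilon}\Big\}}_{R_2}
+\underbrace{\frac1{b\varepsilon}\ln\Big(1+\frac b{a\varepsilon}\Big)}_{R_3}. \tag{1}
$$

Positive-unlabelled data is the case $b=0$, where we read $R_2=k^{1/2}/(a\varepsilon^2)$ and $R_3=1/(a\varepsilon^2)$.

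**Results on the choice of strategy**

Sections 3 and 4 show the following.

- Testing with both surrogates, separately, attains (1). The test needs no knowledge of $a$, $b$, $\varepsilon$ or the class probability.
- Ignoring the unlabelled examples can lose a factor of order $k^{5/14}$, even when the labels are missing completely at random.
- The surrogate $\tilde Y_0$ alone attains (1) whenever $b\le a\varepsilon k^{1/4}$.
- Choosing one surrogate by the switching rule of Sechidis and Brown can lose an unbounded factor, even when the class probability is known exactly.

## 2 Background

We first describe the testing problem and the model of missing labels, and then review earlier work.

### 2.1 Conditional tests in Markov blanket discovery

Algorithms such as IAMB (Tsamardinos and Aliferis 2003) add or remove a feature by testing $X\perp\!\!\!\perp Y\mid\mathbf Z$. We call each of the $k$ values of $\mathbf Z$ a *stratum*. The effect size is the conditional mutual information, in nats.

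We take $X$ and $Y$ to be binary. Our results extend to features of any fixed arity, with constants depending on the arity. For this, test each indicator $\mathbb I[X=x]$ at a reduced level and use $I(X;Y|\mathbf Z)\le\sum_x I(\mathbb I[X=x];Y|\mathbf Z)$.

### 2.2 Missing labels and surrogates

We observe independent copies of $(X,\tilde Y,\mathbf Z)$. Given $(X,Y,\mathbf Z)$, we have $\tilde Y=Y$ with probability $a$ if $Y=1$, and with probability $b$ if $Y=0$. Otherwise $\tilde Y={?}$. This is the class-dependent scenario (MAR-C), and $a=b$ gives labels missing completely at random (MCAR). The surrogates $\tilde Y_0$ and $\tilde Y_1$ replace "?" by 0 and by 1 respectively.

Throughout, $a>0$ and $0\le b\le a\le1/2$. The ordering $b\le a$ only fixes the names of the classes.

### 2.3 Motivating a finite-sample analysis and related work

Building on Sechidis et al. (2014), Sechidis and Brown (2018, Theorem 4) give for $\tilde Y_0$ the factor

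$$\kappa_{\tilde Y_0}=\frac{a\,(1-p(y=1))}{1-a\,p(y=1)},$$

with a symmetric expression for $\tilde Y_1$. Their switching rule selects the surrogate with the larger factor. Under MCAR they find that ignoring the unlabelled data beats both.

Their Theorem 7 transfers these factors to conditional tests through the chain rule. That step applies a weak-dependence approximation to $I(\mathbf Z;Y)$. When $\mathbf Z$ is informative, each stratum has its own factor, with $p(y=1|\mathbf z)$ in place of $p(y=1)$.

The closest finite-sample results concern fully labelled data. Canonne et al. (2018) determined the sample complexity for binary $X$ and $Y$ in total variation distance. For conditional mutual information, Seyfried et al. (2025) obtained $\min\{k^{7/8}/\varepsilon,\,k^{6/7}/\varepsilon^{8/7}\}$ up to logarithmic factors. Applying these results directly to the labelled set, or to a surrogate, costs a factor of at least $1/a$. Kim et al. (2023) showed that the asymptotic $G$-test is suboptimal on large tables, so we consider all tests.

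Unlabelled data are known to be useful in related problems. A large sample from one distribution reduces the sample needed from the other in two-sample testing (Bhattacharya and Valiant 2015). Model-X tests assume that $p(x|\mathbf z)$ is known (Candès et al. 2018). BASSUM uses unlabelled counts inside the $G$-statistic (Cai et al. 2011). We know of no earlier work that determines how conditional testing depends on the labelling rates.

## 3 Conditional testing in semi-supervised scenarios

In this section we define the optimal correction factor, present our test, and show that no test improves on it by more than a constant.

### 3.1 Sample sizes and correction factors

Fix a false positive rate $\alpha>0$ and a false negative rate $\beta>0$ with $\alpha+\beta<1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha$ and $\beta$. We assume $0<\varepsilon\le10^{-4}$. This numerical bound is used only for the lower bounds and is not optimised.

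**Definition 1** (*Required sample size*) $N^*(k,\varepsilon,a,b)$ is the least $N$ for which some test on $N$ examples rejects with probability at most $\alpha$ whenever $I(X;Y|\mathbf Z)=0$, and at least $1-\beta$ whenever $I(X;Y|\mathbf Z)\ge\varepsilon$. The test may be randomised and may know $k,\varepsilon,a,b$. We write $N_{\rm full}$ for the same quantity with every label observed.

**Definition 2** (*Optimal correction factor*) The optimal correction factor is $\kappa^*=N_{\rm full}/N^*$.

### 3.2 A test that uses both surrogates

Algorithm 1 applies three checks to each surrogate. Checks A and B compare matched pairs, as in McNemar (1947), through the debiased square of Chan et al. (2014). Check B gives more weight to strata where a class is rare, using a pilot sample in the spirit of the flattening of Diakonikolas and Kane (2016). Check C looks for a single very surprising cell.

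---

**Algorithm 1:** The two-surrogate test

**Input:** $N$ semi-supervised examples, the number of strata $k$, the level $\alpha$.

**Step 1: Split.** Draw $N_1,N_2$ independently from Poisson$(N/4)$. If $N_1+N_2>N$, accept. Otherwise use the first $N_1$ examples as the main sample and the next $N_2$ as the pilot sample.

**Step 2: Match.** In each stratum $z$ of the main sample, pair the $i$th example having $X=1$ with the $i$th having $X=0$. Let $m_z$ be the number of pairs.

**Step 3: Check.** Do the following for $W=\tilde Y_0$ and for $W=1-\tilde Y_1$.

Let $D_{zi}\in\{-1,0,1\}$ be the difference of the values of $W$ in pair $i$, and let $M_z=\sum_iD_{zi}^2$. For weights $w_z$, summing over strata with $m_z\ge2$, put

$$T=\sum_z w_z\Big[\Big(\sum_iD_{zi}\Big)^2-M_z\Big],\qquad V=2\sum_z w_z^2M_z(M_z-1).$$

Let $\hat q_z=(h_z+1)/(n_z+1)$, where the pilot sample has $n_z$ examples in stratum $z$, of which $h_z$ have $W=1$.

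- **A.** With $w_z=1/m_z$, reject if $T>\sqrt{6V/\alpha}$.
- **B.** With $w_z=\min\{\sqrt k,\,1/(m_z\hat q_z)\}$, reject if $T>\sqrt{6V/\alpha}$.
- **C.** Reject if some cell $(X=x,W=1,\mathbf Z=z)$ of the main sample has count $o_{x,1,z}>(12k/\alpha)\,e_{x,1,z}$. Here $e_{x,1,z}=o_{x,\cdot,z}\,o_{\cdot,1,z}/o_{\cdot,\cdot,z}$ is the usual expected count.

**Step 4:** If no check rejects, accept.

---

**Theorem 1** (MAR-C: Is the test valid?) *For every $N$, Algorithm 1 has false positive rate at most $\alpha$.*

*Proof* See Appendix A.1. □

### 3.3 How many examples are needed?

The next two theorems answer Q1 and Q2.

**Theorem 2** (MAR-C: A sufficient sample size) *There is a constant $C=C(\alpha,\beta)$ such that, if $N\ge CR$ and $I(X;Y|\mathbf Z)\ge\varepsilon$, Algorithm 1 rejects with probability at least $1-\beta$.*

*Proof* See Appendix A.2. □

**Theorem 3** (MAR-C: No test does better) *We have $N^*(k,\varepsilon,a,b)\gtrsim R$. Consequently $N^*(k,\varepsilon,a,b)\asymp R$.*

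*Proof* See Appendix A.3. □

The exponents in $R_1$ have an informal explanation. In the hardest cases, a stratum reveals a dependency only if it contains four examples, but *only two of the four need labels*. If the dependency lies in $k$ strata of total probability $\varepsilon$, there are about $a^2k(N\varepsilon/k)^4$ such quadruples. Irrelevant strata can supply about $a^2\min\{k,N\}$ more, which create noise of size $a\sqrt{\min\{k,N\}}$. Equating signal and noise gives $R_1$.

The terms $R_2$ and $R_3$ come from strata in which negatives are rare. There a test must either wait for labelled negatives or detect a small shortfall of labelled positives.

## 4 Application: comparing the simple strategies

We now use (1) to assess the three existing strategies, giving each the best test available for the data it retains.

### 4.1 Ignoring the unlabelled examples

**Corollary 1** (MCAR: Correction factors) *Let $a=b$.*

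1. *For fixed $\varepsilon$, with constants that may depend on it, $\kappa^*\asymp\min\{a^{2/7},\,k^{5/14}a\}$.*
2. *If $\exp(-k^{3/4})\le\varepsilon\le k^{-1/4}$, then $\kappa^*\asymp\min\{a^{1/4},\,k^{1/8}a\}$.*
3. *For all $k$ and $\varepsilon$, the best test that ignores the unlabelled examples has correction factor $\asymp a$.*

*Proof* See Appendix A.4. □

For example, fix $\varepsilon$ and let $a=k^{-1/2}$. Algorithm 1 needs order $k$ examples, of which order $\sqrt k$ are labelled. Ignoring the unlabelled data requires order $k^{6/7}$ labels, and hence order $k^{19/14}$ examples. The advice that is right for the $G$-test on a small table is therefore reversed on a large one.

### 4.2 Using a single surrogate

Observing only $\tilde Y_0$ is the same as observing positive-unlabelled data. Setting $b=0$ in Theorem 3 gives the following.

**Corollary 2** (MAR-C: When is one surrogate enough?) *The best test based on $(X,\tilde Y_0,\mathbf Z)$ needs $\asymp R_1+\sqrt k/(a\varepsilon^2)$ examples. If $b\le a\varepsilon k^{1/4}$, this is $\asymp N^*(k,\varepsilon,a,b)$.*

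Thus under MCAR, once $k\ge\varepsilon^{-4}$, all the negative labels together are worth at most a constant factor. For small effects the position is different, and prior knowledge does not repair it.

**Theorem 4** (MCAR: The cost of switching) *Let $a=b$ and $k=2$, and suppose it is known that $p(y=1)=1/3$. The switching rule selects $\tilde Y_0$. Every test based on $(X,\tilde Y_0,\mathbf Z)$ needs $\gtrsim1/(a\varepsilon^2)$ examples, whereas Algorithm 1 needs $\lesssim\ln(1/\varepsilon)/(a\varepsilon)$.*

*Proof* See Appendix A.5. □

The reason is that the class which is rare overall may be the common class in the stratum where $X$ matters.

## 5 Conclusions and future work

We have determined how missing labels affect the sample size of conditional independence tests.

### 5.1 Summary of contributions

1. We proved matching upper and lower bounds for MCAR, MAR-C and positive-unlabelled data (Sect. 3).
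2. We showed that the two surrogates, tested separately, are optimal up to a constant factor, with a false positive guarantee at every sample size (Sect. 3).
3. We showed that ignoring the unlabelled data and switching to one surrogate can each lose an unbounded factor (Sect. 4).

### 5.2 Future work

**Practical calibration** Our results are worst-case, our constants are conservative, and we report no experiments. Calibrating checks A and B by random sign changes is a natural first step towards use inside IAMB.

**Other regimes** We have not determined the dependence on a growing feature arity, or treated the case where one class is almost completely labelled.

## A Proofs

Each $W$ in Algorithm 1 is the indicator that an example is labelled with a particular class $j$. Under MAR-C,

$$p(W=1|x,z)=r\,p(Y=j|x,z), \tag{2}$$

where $r=a$ for $j=1$ and $r=b$ for $j=0$.

### A.1 Theorem 1

Under the null hypothesis, (2) shows that given all values of $X$ and $\mathbf Z$, the values of $W$ are independent, and identically distributed within each stratum. Condition also on the pilot sample and on every $|D_{zi}|$. The non-zero $D_{zi}$ are then independent fair signs, so $T=\sum_zw_z\sum_{i\ne i'}D_{zi}D_{zi'}$ has mean zero and variance $V$. By Chebyshev's inequality, checks A and B each reject with probability at most $\alpha/6$.

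Given the margins of its stratum, $o_{x,1,z}$ is hypergeometric with mean $e_{x,1,z}$. Markov's inequality and a union bound over $2k$ cells give $\alpha/6$ for check C. There are six checks in all. □

### A.2 Theorem 2

The event $N_1+N_2>N$ has probability at most $2/N$. We add this to the error probability and treat the two samples as independent Poisson samples, so that all cell counts are independent. Outside that event, at most $K=\min\{k,N\}$ strata are occupied.

Put $\lambda_z=Np(z)/4$. In a stratum where $X$ and $Y$ are dependent, let $u_z,v_z\le1/2$ be the probabilities of the less likely value of $X$ and of $Y$, breaking ties arbitrarily. Define

$$c_z=|\mathrm{Cov}(X,Y|z)|,\qquad L_z=\frac{c_z}{u_zv_z},\qquad \ell_z=\ln(1+L_z),\qquad J_z=\lambda_zc_z\ell_z .$$

Sums involving these quantities run over dependent strata, and we usually omit the index $z$. Since $c\le\min\{u,v\}$, we have

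$$c,u,v\le\min\Big\{\frac1L,\frac2{1+L}\Big\},\qquad c\ell\le cL\le1. \tag{3}$$

**Lemma 1** *If $I(X;Y|\mathbf Z)\ge\varepsilon$, then $\sum J\ge N\varepsilon/24$.*

*Proof* Let $\varphi(s)=(1+s)\ln(1+s)-s$. Then $\varphi(s)\le s\ln(1+s)$ for $s\ge0$, and $\varphi(s)\le s^2$ for $-1\le s\le0$. In both cases $\varphi(s)\le|s|\ln(1+|s|)/\ln2$.

Each of the four cells of a stratum has probability $q\pm c$, where $q\ge uv$ is the product of its marginals. Hence $I(X;Y|z)=\sum q\,\varphi(\pm c/q)\le6c\ell$. Now average over $z$. □

**Lemma 2** *There are constants $C_0\ge4$ and $t$, depending only on $\alpha,\beta$, such that Algorithm 1 rejects with probability at least $1-\beta$ if $N\ge t$ and any one of the following holds:*

$$F_A:=a\sum\min\{\lambda c^2/u,\ \lambda^2c^2,\ \lambda^4c^2\}\ \ge\ t\sqrt K,$$

$$F_B:=\sum_{\lambda\ge1}(b\lambda c)^2\min\Big\{\sqrt k,\ \frac1{(1+\lambda u)(bv+1/\lambda)}\Big\}\ \ge\ t\sqrt k,$$

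$$F_C:=\sum_{\lambda\ge C_0k,\ L\ge C_0k}b\lambda c\ \ge\ t.$$

*Proof* Put $\eta=\beta/10$ and $C_0=96/(\alpha\eta)$. We show that in each case the relevant check fails with probability at most $9\eta+o(1)$, uniformly as $t\to\infty$. We begin with three facts.

*(i) The paired statistic.* Condition on the pilot sample and on the values of $X$ and $\mathbf Z$ in the main sample. Write $d_z=\mathbb ED_{zi}$ and $\tau_z=\mathbb ED_{zi}^2$. By (2), a dependent stratum has $|d|=rc/(u(1-u))\ge rc/u$. The conditional means of $T$ and $V$ are

$$\bar T=\sum w\,m(m-1)d^2,\qquad \bar V=2\sum w^2m(m-1)\tau^2,$$

where the sums cover all strata with $m\ge2$. Expanding the variance of $\sum_{i\ne i'}D_iD_{i'}$ bounds it by $2m(m-1)\tau^2+4m(m-1)(m-2)\tau d^2$. Since $w(m-2)\tau\le\sqrt{\bar V}$, we obtain $\mathrm{Var}\,T\le\bar V+4\bar T\sqrt{\bar V}$.

Suppose $\bar T>0$ and $\bar T\ge\theta\sqrt{\bar V}$. The check rejects when $T\ge\bar T/2$ and $V<\alpha\bar T^2/24$. By the inequalities of Chebyshev and Markov, it fails with probability at most $4/\theta^2+16/\theta+24/(\alpha\theta^2)$.

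*(ii) Sums of indicators.* Let $E_z$ be independent events with probabilities $\pi_z$. Let $g_z\ge0$ and $G=\sum g_z\pi_z>0$. Suppose each $z$ has $g_z\le B$ or $\pi_z\ge1-\eta$. Then $\sum g_z\mathbb I[E_z]$ has variance at most $BG+2\eta G^2$. It is therefore at least $G/2$, except with probability $4B/G+8\eta$.

*(iii) The number of pairs.* The number $m$ is the minimum of independent Poisson variables with means $\lambda u$ and $\lambda(1-u)$. With $m_*=\max\{2,\lambda u/2\}$, we have

$$\Pr(m\ge m_*)\gtrsim\min\{1,\lambda u\}^2\min\{1,\lambda\}^2. \tag{4}$$

For $\lambda u\le4$, this holds because a Poisson variable of mean $\mu$ is at least 2 with probability $\gtrsim\min\{1,\mu\}^2$. For $\lambda u>4$, it holds because such a variable is below $\mu/2$ with probability at most $4/(4+\mu)$, by Cantelli's inequality. The same bound gives $\Pr(m\ge m_*)\ge1-\eta/2$ when $\lambda u\ge16/\eta$.

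*Check A.* Take $W=\tilde Y_0$. Then $\tau\le2a$, so $\bar V\le8a^2K$. Apply (ii) with $E_z=\{m\ge m_*\}$, $g=(m_*-1)(ac/u)^2$ and $B=8a^2/\eta$.

By (4), $g\pi/a^2$ is at least a constant times $\lambda c^2/u$, $\lambda^2c^2$ or $\lambda^4c^2$, according as $\lambda u\ge1$, $\lambda u<1\le\lambda$ or $\lambda<1$. So $G\gtrsim aF_A\ge ta\sqrt K\ge ta^2$. Except with probability $8\eta+O(1/t)$, we have $\bar T\ge G/2\gtrsim t\sqrt{\bar V}$, and (i) applies.

*Check B.* For one class $j$, the strata in which $j$ is the less likely class contribute at least half of $F_B$. Take the corresponding $W$, whose rate is $r\ge b$, and let $q_z=p(W=1|z)$.

In every stratum $\tau\le2q+|d|$. The two upper bounds on $w$ therefore give

$$\bar V\le16\sum_z(q_z/\hat q_z)^2+4\sqrt k\,\bar T.$$

If $h$ is binomial with parameters $n$ and $q>0$, then

$$\mathbb E\frac1{(h+1)^2}\le\mathbb E\frac2{(h+1)(h+2)}\le\frac2{(n+1)^2q^2}.$$

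So $\mathbb E(q/\hat q)^2\le2$. Except with probability $\eta$, it follows that

$$\bar V\le32k/\eta+4\sqrt k\,\bar T. \tag{5}$$

In the selected strata $q=rv$, and $\mathbb E\hat q\le rv+\mathbb E[1/(n_z+1)]\le rv+1/\lambda$. Let $E_z$ be the event that $m\ge m_*$ and $\hat q\le(2/\eta)(rv+1/\lambda)$. The second requirement is independent of the first and holds with probability at least $1-\eta/2$. Since $w\,m(m-1)$ increases with $m$, on $E_z$ the stratum contributes to $\bar T$ at least

$$g=m_*(m_*-1)\Big(\frac{rc}u\Big)^2\min\Big\{\sqrt k,\ \frac{\eta}{2m_*(rv+1/\lambda)}\Big\}.$$

Fact (ii) applies with $B=(8/\eta)^2\sqrt k$. For $\lambda\ge1$, (4) gives $m_*(m_*-1)\Pr(m\ge m_*)\gtrsim(\lambda u)^2$. Also $g$ increases with $r$, and $m_*\le2(1+\lambda u)$. Hence $G\gtrsim F_B\ge t\sqrt k$.

Except with probability $9\eta+O(1/t)$, both (5) and $\bar T\gtrsim t\sqrt k$ hold. Then $\bar V/\bar T^2=O(1/t)$, and (i) applies.

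*Check C.* In each stratum counted in $F_C$, let $W$ correspond to the less likely class. Consider the cell with $W=1$ and the less likely value of $X$. As $L>1$, the two less likely values are positively correlated. The count $O$ of this cell thus has mean $\mu=\lambda r(uv+c)\ge\lambda rc$. In particular $\Lambda:=\sum\mu\ge F_C$.

Let $O'$ and $O''$ be the other counts in the same row and column, and let $O'''$ be the fourth count. Then $\mathbb E(O+O')=\lambda u$ and $\mathbb E(O+O'')=\lambda rv$, while $\mathbb EO'''\ge\lambda/2$ by (3).

A Poisson variable satisfies $\mathbb E[O f(O)]=\mu\,\mathbb Ef(O+1)$. After replacing $O$ by $O+1$, the ratio of expected to observed count in the cell is at most

$$\frac{1+O+O'+O''+O'O''/(1+O)}{1+O'''}.$$

Use independence, (3), and $\mathbb E[1/(1+P)]\le1/\mathbb EP$ for Poisson $P$. The mean of this ratio is at most $2(1/\lambda+u+v+1/L)\le8/(C_0k)$. It therefore reaches $\alpha/(12k)$ with probability at most $\eta$, and

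$$\mathbb E\big[O\cdot\mathbb I[\text{the cell does not trigger check C}]\big]\le\eta\mu.$$

If check C never rejects, then either $\sum O<\Lambda/2$, or the cells that do not trigger it hold at least $\Lambda/2$ examples. These events have total probability at most $4/\Lambda+2\eta$. □

To prove the theorem, it remains to show that one of the conditions in Lemma 2 holds. We first claim that

$$\min\{\lambda c^2/u,\ \lambda^2c^2,\ \lambda^4c^2\}\gtrsim\min\Big\{\frac{J^2\sqrt{1+L}}\lambda,\ J^4\Big\}. \tag{6}$$

Each power of $\ell$ is at most a constant times any fixed positive power of $1+L$. So by (3),

$$\frac{\lambda c^2}u=\frac{J^2}{\lambda u\ell^2}\gtrsim\frac{J^2\sqrt{1+L}}\lambda,\qquad \lambda^4c^2=\frac{J^4}{c^2\ell^4}\gtrsim J^4.$$

For the middle term, the right side of (6) is at most the weighted geometric mean

$$\Big(\frac{J^2\sqrt{1+L}}\lambda\Big)^{2/3}(J^4)^{1/3}=\lambda^2c^2\cdot c^{2/3}\ell^{8/3}(1+L)^{1/3}\lesssim\lambda^2c^2.$$

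This proves (6).

Put $\rho=b/(a\varepsilon)$ and $\Gamma=\max\{1,\rho k^{-1/4}\}$, so that $R_2=\sqrt k/(a\varepsilon^2\Gamma)$. Assign each dependent stratum to the first group whose condition it meets:

1. $\lambda J^2\le\sqrt{1+L}$.
2. $\sqrt{1+L}\ge\Gamma$.
3. $L\le(C_0k)^4$.
4. $\lambda\ge C_0k$.
5. Any remaining stratum.

In group 5, $J\le\lambda\ell/L\le C_0k/\sqrt L\le1/k$, so this group contributes at most 1 to $\sum J$. We have $N\varepsilon\ge C$, because $R_1\ge1/\varepsilon$. For large $C$, Lemma 1 shows that one of groups 1–4 has $\sum J\gtrsim N\varepsilon$. Below, sums run over that group.

*Group 1.* By (6) and convexity, $F_A\gtrsim a\sum J^4\gtrsim a(N\varepsilon)^4/k^3$. Let $R_1'$ and $R_1''$ be the two entries of the minimum defining $R_1$. Then

$$F_A/\sqrt K\gtrsim\max\{(N/R_1')^4,(N/R_1'')^{7/2}\}\ge C.$$

*Group 2.* By (6), the Cauchy–Schwarz inequality and $\sum\lambda\le N$,

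$$F_A\gtrsim a\Gamma\sum J^2/\lambda\gtrsim a\Gamma N\varepsilon^2=\sqrt k\,N/R_2\ge C\sqrt k.$$

Groups 3 and 4 are empty unless $\Gamma>1$. In that case $b>0$ and $R_2=k^{3/4}/(b\varepsilon)$.

*Group 3.* Here $\ell^2\lesssim\sqrt k$. Since condition 1 fails and $c\ell\le1$, we have $\lambda>(1+L)^{1/6}\ge1$. Together with (3), this gives

$$(1+\lambda u)(bv+1/\lambda)=bv+u+\frac1\lambda+\frac{b\lambda c}L\lesssim\frac1{\ell^2}+\frac{b\lambda c}\ell.$$

Each stratum therefore contributes $\gtrsim\min\{(bJ)^2,bJ\}$ to $F_B$. Separating the terms with $bJ\le1$ from the others and using Cauchy–Schwarz,

$$F_B\gtrsim\min\{(bN\varepsilon)^2/k,\ bN\varepsilon\}\ge C\sqrt k.$$

*Group 4.* These strata are all counted in $F_C$. Since condition 2 fails, $\ell\le2\ln(1+\rho)$. Hence $F_C\gtrsim bN\varepsilon/\ln(1+\rho)=N/R_3\ge C$.

In every case Lemma 2 applies once $C$ is large enough. □

### A.3 Theorem 3

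We treat the three terms separately.

**The term $R_3$.** Let $H^2=\sum(\sqrt{p_0}-\sqrt{p_1})^2$ for two laws $p_0,p_1$ of one observation. The total variation distance between their $N$-fold products is at most $\sqrt{NH^2}$. Distinguishing them therefore requires $N\gtrsim1/H^2$.

Use a single stratum. With $\rho=b/(a\varepsilon)$, let $p(x=1)=u:=1/(2+2\rho)$ and $t=\varepsilon/\ln(1/u)$. As $\varepsilon/4\le u\le1/2$, we have $u\ln(1/u)\ge\varepsilon$, so $t\le u$.

Under the null, $Y=1$ always. Under the alternative, move probability $t$ from $(X,Y)=(1,1)$ to $(1,0)$. Then $Y=0$ implies $X=1$, so $I(X;Y)\ge t\ln(1/u)=\varepsilon$. Only the three observable cells with $X=1$ change, and

$$H^2\le\frac{at^2}u+bt+\frac{(a-b)^2t^2}{(1-a)u}\le\frac{2at^2}u+bt\le7(a\varepsilon+b)t.$$

Thus

$$N^*\gtrsim\frac{\ln(2+2\rho)}{\varepsilon(a\varepsilon+b)}\gtrsim R_3, \tag{7}$$

where the last step follows by considering $\rho\le1$ and $\rho>1$ separately.

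Since $R_1+R_2\le4k/(\varepsilon(a\varepsilon+b))$, inequality (7) proves the theorem for bounded $k$. From now on, $k$ exceeds a sufficiently large constant.

**Decoy strata.** We use the mixture method (see e.g. Paninski 2008), and hide the signal among uninformative strata as in Diakonikolas and Kane (2016) and Canonne et al. (2018).

A model gives each stratum an intensity and a table for $(X,Y)$. The observable cell counts are independent Poisson variables. Normalising the intensities defines a law of $(X,Y,\mathbf Z)$.

In our random models, each of at most $k$ strata is independently a *decoy* with probability $\pi$, and otherwise *active*. The counts in a decoy have law $Q$. An active stratum has an independent random table. Averaged over that table, its counts have law $P_0$ under the null and $P_1$ under the alternative. Any further stratum is the same under both hypotheses. Put $\Delta=\sum_o(P_1(o)-P_0(o))^2/Q(o)$.

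**Lemma 3** *Suppose the total intensity is always at least $2N$, the null model is always conditionally independent, and the alternative has $I(X;Y|\mathbf Z)\ge\varepsilon$ except with probability $\delta$. If $N\ge N^*$, then*

$$1-\alpha-\beta\le\delta+2/N+\sqrt{e^{k\Delta/\pi}-1}.$$

*Proof* The Poisson sample has fewer than $N$ examples with probability at most $2/N$, and in that case we accept. Otherwise we apply the test of Definition 1 to $N$ of the examples, chosen in random order. Its rejection probabilities under the two random models differ by at least $1-\alpha-\beta-\delta-2/N$.

In one stratum the $\chi^2$-divergence between the models is at most $\Delta/\pi$. Over all strata it is at most $e^{k\Delta/\pi}-1$, and its square root bounds the total variation distance. □

We apply the lemma with $N=\lfloor\gamma R_i\rfloor$ for $i=1,2$. In each case we show that $\delta=O(1/k+1/N)$, and that $k\Delta/\pi\to0$ uniformly as $\gamma\to0$. Since $R_i\ge\sqrt k$, taking $\gamma$ small and then $k$ large gives $N^*>\gamma R_i$.

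To compute $\Delta$, let $\Pi_\mu$ be the law of independent Poisson counts with mean vector $\mu$. Direct summation gives

$$\sum_o\frac{\Pi_\mu(o)\Pi_{\mu'}(o)}{\Pi_\nu(o)}=\exp\sum_i\frac{(\mu_i-\nu_i)(\mu_i'-\nu_i)}{\nu_i}, \tag{8}$$

where cells with all three means zero are omitted.

**The term $R_2$.** Give all $k$ strata intensity $\lambda=2N/k$, let $X$ be uniform on $\{-1,1\}$, and take $\pi=1/2$. Put $t=6\varepsilon$ and $t'=\min\{1/2,tk^{1/4}\}$, so that $t'\ge t$.

A decoy has $p(y=0|x)=t'$. An active stratum has $p(y=0|x)=t(1+\sigma x)$, where $\sigma=0$ under the null and $\sigma$ is a fair sign under the alternative. In the latter case its information is at least $t\ln2$. Except with probability $4/k$, at least $k/4$ strata are active, and then $I(X;Y|\mathbf Z)\ge\varepsilon$.

If $p(y=0|x)=s$, the three observable cells for that $x$ have means $\lambda/2$ times $a(1-s)$, $bs$ and $1-a+(a-b)s$. For two active tables $\sigma,\sigma'$, the exponent in (8) is therefore $\lambda\Phi\,[(t-t')^2+t^2\sigma\sigma']$, where

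$$\Phi=\frac a{1-t'}+\frac b{t'}+\frac{(a-b)^2}{1-a+(a-b)t'}\le5a+\frac b{tk^{1/4}}.$$

Let $h=\lambda\Phi t^2$. Since $(t-t')^2\le t^2\sqrt k$,

$$\Delta=e^{\lambda\Phi(t-t')^2}(\cosh h-1)\le e^{h\sqrt k}(\cosh h-1).$$

Finally,

$$h\sqrt k\lesssim\frac{Na\varepsilon^2}{\sqrt k}+\frac{Nb\varepsilon}{k^{3/4}}\le\frac{2N}{R_2}\le2\gamma.$$

So $k\Delta/\pi\lesssim\gamma^2$, and $N^*\gtrsim R_2$.

**The term $R_1$.** If $R_1>k/\varepsilon$, then $a<k^{-1/2}$ and $R_1\le\sqrt k/(a\varepsilon)\le R_2$, so there is nothing more to prove. Assume $R_1\le k/\varepsilon$. We may also take $b=a$, since deleting negative labels at random simulates any smaller $b$.

Code both variables as $\pm1$, and write a table as

$$p(x,y)=(1+\xi x+\zeta y+\omega xy)/4.$$

Independence means $\omega=\xi\zeta$. An active stratum chooses, with equal probabilities, one of two triples $(\xi,\zeta,\omega)$:

| Hypothesis | First triple | Second triple |
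|---|---|---|
| Null | $(0,\ \sqrt2/8,\ 0)$ | $(1/2,\ \sqrt2/8,\ \sqrt2/16)$ |
| Alternative | $(0,\ 0,\ 1/16)$ | $(1/2,\ 1/4,\ 1/16)$ |

It then replaces the triple by $(\sigma\xi,\sigma'\zeta,\sigma\sigma'\omega)$, for independent fair signs $\sigma,\sigma'$. All cell probabilities are positive. Null tables are independent. Alternative tables have $|\omega-\xi\zeta|=1/16$, and hence information at least $1/512$ by Pinsker's inequality.

Let $\delta_{ijl}$ be the difference in $\mathbb E[\xi^i\zeta^j\omega^l]$ between the hypotheses, so $|\delta_{ijl}|\le1$. The random signs make this moment zero unless $i,j,l$ have the same parity. Under both hypotheses, $\xi$ has the same law, and

$$\mathbb E\zeta^2=\tfrac1{32},\qquad \mathbb E\omega^2=\tfrac1{256},\qquad \mathbb E[\xi\zeta\omega]=\tfrac1{256}.$$

It follows that

$$\delta_{ijl}=0\quad\text{unless}\quad j+l\ge2\ \text{ and }\ i+j+l\ge4. \tag{9}$$

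Canonne et al. (2018) also match moments up to degree three. The additional condition $j+l\ge2$ makes a stratum with only one label uninformative, however many unlabelled examples it has.

Take one fixed stratum with intensity $2N$ and the uniform table. Each of the other $k-1$ strata is a decoy with probability $\pi=\min\{1/2,N/k\}$. Decoys have intensity 1 and the uniform table. Active strata have intensity $\lambda=12288N\varepsilon/k$, which is at most 1 for small $\gamma$.

Except with probability $O(1/k+1/N)$, there are at most $2N$ decoys and at least $k/4$ active strata. The total intensity is then at most $6N$, and the alternative has

$$I(X;Y|\mathbf Z)\ge\frac{k\lambda/4}{512\cdot6N}=\varepsilon.$$

In an active stratum, the labelled cells have means $\lambda a\,p(x,y)$ and the unlabelled cells have means $\lambda(1-a)(1+\xi x)/2$. For two active tables, the exponent in (8) is

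$$(1-\lambda)^2+\lambda^2(\xi\xi'+a\zeta\zeta'+a\omega\omega').$$

Expanding the exponential and using (9),

$$\Delta=e^{(1-\lambda)^2}\sum_{i,j,l\ge0}\frac{\lambda^{2(i+j+l)}a^{j+l}}{i!\,j!\,l!}\,\delta_{ijl}^2\le e^4a^2\lambda^8.$$

Therefore, with $R_1',R_1''$ as in Appendix A.2,

$$\frac{k\Delta}\pi\lesssim\frac{a^2(N\varepsilon)^8}{k^7}\max\Big\{1,\frac kN\Big\}=\max\{(N/R_1')^8,(N/R_1'')^7\}\le\gamma^7.$$

So $N^*\gtrsim R_1$. The three bounds give $N^*\gtrsim R$, and Theorems 1 and 2 give $N^*\lesssim R$. □

### A.4 Corollary 1

Theorem 3 holds for every admissible $(\alpha,\beta)$, so small changes in $\beta$ affect only constants. Labels can be deleted, which gives $N_{\rm full}\le N^*(k,\varepsilon,\frac12,\frac12)$. Conversely, at labelling rate $1/2$, a large constant multiple of $N_{\rm full}$ examples contains $N_{\rm full}$ labelled ones with probability close to 1. Hence $N_{\rm full}$ is of order (1) with $a=b=1/2$.

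For fixed $\varepsilon$ and $a=b$, (1) is of order $k^{6/7}a^{-2/7}+\sqrt k/a$. Indeed, $k^{6/7}a^{-2/7}\le k^{7/8}a^{-1/4}$ when $a\ge k^{-1/2}$, and otherwise both are at most $\sqrt k/a$. In the range of part 2, (1) is of order $(k^{7/8}a^{-1/4}+k^{3/4}/a)/\varepsilon$. Taking ratios proves parts 1 and 2.

Under MCAR, the labelled set is a fully supervised sample of binomial size with mean $aN$. That size is at least $aN/2$ except with probability $4/(aN)$, and at most $CaN$ except with probability $1/C$. The best test using only this set thus needs $N\asymp N_{\rm full}/a$. □

### A.5 Theorem 4

The two correction factors are $\kappa_{\tilde Y_0}=2a/(3-a)$ and $\kappa_{\tilde Y_1}=a/(3-2a)$. The first is larger, so the rule selects $\tilde Y_0$. The bound for Algorithm 1 follows from Theorem 2 with $k=2$.

For the lower bound, give the two strata probabilities $1/4$ and $3/4$, let $X$ be uniform in each, and put $t=6\varepsilon$.

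- Under the null, $Y=1$ throughout the first stratum. In the second, $p(y=1|x)=1/9$.
- Under the alternative, the first stratum has $p(y=0|x=1)=2t$ and $p(y=0|x=0)=0$. In the second, $p(y=1|x)=1/9+t/3$.

Both laws have $p(y=1)=1/3$, and the alternative has $I(X;Y|\mathbf Z)\ge(t/4)\ln2\ge\varepsilon$. For one observation of $(X,\tilde Y_0,\mathbf Z)$,

$$H^2\le\chi^2=\frac18\cdot\frac{(2at)^2}{a(1-a)}+\frac34\cdot\frac{(at/3)^2}{(a/9)(1-a/9)}\le2at^2.$$

Any test therefore needs $N\gtrsim1/(a\varepsilon^2)$. □
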